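# A Short Proof of Müller's Mean Square Error Expansion for Kernel Estimates of Growing Order

Claude

*Autonomous unpublished manuscript*

Müller (1987) expanded the mean square error of a kernel estimate of a $\mathscr C^\infty$ regression function when the even order $k$ of the optimal kernel grows with the sample size. The design is equidistant and the smoothing window stays in a fixed interior interval. We prove this expansion from a single integration by parts formula, which yields the kernel, its constants and the mean value form of the bias. No orthogonal expansions or previously computed kernel formulas are used. One of the two original remainder terms is removed, and the factors $1+o(1)$ become $1+O(1/k)$. For positive error variance, Müller's two corollaries on rates are also derived.

## 1. INTRODUCTION

With a kernel of fixed order $k$, the Mean Square Error (MSE) of a curve estimate is in general no smaller in order than $n^{-2k/(2k+1)}$, however smooth the curve may be. Davis [3] obtained faster rates for densities with a kernel that is not integrable. Müller [8] kept integrable kernels of compact support and let their order increase with $n$. This note concerns his main result, Theorem 2 of [8].

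The observations are

$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $g\in\mathscr C^\infty([0,1])$ and the errors are independent and identically distributed with mean $0$ and variance $\sigma^2<\infty$. Throughout, $t\in(0,1)$ and $s<\min(t,1-t)$ are fixed, the bandwidth satisfies $0<b\le s$, and $k\ge2$ is even. Integrals without limits are taken over $[-1,1]$.

The optimal kernel $\psi_k$ minimizes $\int K'^2$ among all $K\in\mathscr C^1([-1,1])$ with

$$K(\pm1)=0,\qquad \int K=1,\qquad \int x^jK(x)\,dx=0\quad(0<j<k), \tag{1}$$

and is set equal to zero outside $[-1,1]$. Let $J_1,\dots,J_n$ be the cells into which the points $(2i+1)/(2n)$, $1\le i<n$, divide $[0,1]$. The estimate of $g(t)$ is

$$g_n(t)=\sum_{i=1}^n a_iY_i,\qquad a_i=\int_{J_i}H(u)\,du,\qquad H(u)=\frac1b\,\psi_k\Big(\frac{t-u}{b}\Big). \tag{2}$$

Müller's theorem states that, if $k=k(n)\to\infty$, there are points $\xi_{b,k}\in[t-b,t+b]$ for which

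$$
\begin{aligned}
E(g_n(t)-g(t))^2={}&g^{(k)}(\xi_{b,k})^2\frac{b^{2k}}{k!^2\,2^{2k+1}}(1+o(1))+\frac{\sigma^2k}{\pi nb}(1+o(1))\\
&+O\Big(\frac{\sqrt k}{n}\frac{b^k}{k!\,2^k}\Big)+O\Big(\frac{k^2}{n^2b^2}\Big).
\end{aligned}\tag{3}
$$

The proof in [8] is the only earlier one known to us. It rests on the solution of the variational problem in [7] and on three closed formulas from Gasser, Müller and Mammitzsch [5], one of them for an auxiliary derivative kernel. It obtains $\xi_{b,k}$ from Taylor's formula. That step needs a further argument, since the Lagrange point depends on the variable of integration and $\psi_k$ changes sign for $k\ge4$.

We replace all of these ingredients by one identity, Lemma 1. It expresses the smoothing error as an integral of the $k$th derivative against a weight of constant sign, so $\xi_{b,k}$ exists by the mean value theorem. Applied to three polynomials made from the kernel itself, it also gives every constant needed.

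The kernels and their constants are not new. Besides [5, 7], see Berlinet [1], Poměnková [9] and Sidorenko and Riedel [10] for descriptions of optimal kernels by reproducing kernels and orthogonal polynomials. Our polynomial $w^{(k-1)}$ below is a multiple of the Legendre difference $P_{k+1}-P_{k-1}$, although we do not use this. Integrating a Rodrigues formula by parts to obtain a weighted mean of a derivative goes back to Cioranescu [2]; see [4, Sections 3.1, 3.2] and [6, Proposition 2.7]. Here that device is applied to the difference quotient $(f(x)-f(0))/x$. The separate treatment of bias and variance, and the bound for the discretization error of the bias, follow [8].

Section 2 deals with the kernel. Section 3 proves the expansion and then turns to its consequences.

## 2. ASYMPTOTIC PROPERTIES OF THE OPTIMAL KERNELS

Put

$$w(x)=(1-x^2)^k,\qquad \varphi(x)=\frac{w^{(k-1)}(x)}{x},\qquad m=\int\varphi,\qquad I=\int w=\frac{2^{2k+1}k!^2}{(2k+1)!},$$

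the last value being a beta integral. Since $w^{(k-1)}$ is odd, $\varphi$ is an even polynomial of degree $k$. It vanishes at $\pm1$. The binomial theorem gives

$$\varphi(0)=(-1)^{k/2}\,k!\binom{k}{k/2},\qquad \varphi''(0)=-\frac{k(k+1)}3\,\varphi(0),\qquad \varphi^{(k)}\equiv\frac{(2k)!}{k+1}. \tag{4}$$

**LEMMA 1.** *For each $f\in\mathscr C^k([-1,1])$ there is an $\eta\in[-1,1]$ such that*

$$\int\varphi f-mf(0)=-\frac Ik\,f^{(k)}(\eta). \tag{5}$$

*Proof.* Insert $f(x)-f(0)=x\int_0^1f'(ux)\,du$ and integrate by parts $k-1$ times in $x$. There are no boundary terms, because $w$ has zeros of order $k$ at $\pm1$. Thus

$$\int\varphi\,(f-f(0))=\int w^{(k-1)}(x)\int_0^1f'(ux)\,du\,dx=-\int\!\!\int_0^1w(x)\,u^{k-1}f^{(k)}(ux)\,du\,dx.$$

The weight $w(x)u^{k-1}$ is nonnegative and has total mass $I/k$. The mean value theorem for integrals gives (5). ∎

The MSE involves the kernel through

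$$B_k=\int x^k\psi_k(x)\,dx,\qquad V_k=\int\psi_k^2,\qquad W_k=\int\psi_k'^2 .$$

**LEMMA 2.** *We have $m\ne0$ and $\psi_k=\varphi/m$ on $[-1,1]$. Moreover $B_k=-k!\,I/(km)\neq0$, and*

$$B_k^2=2^{-2k-1}\big(1+O(1/k)\big),\qquad V_k=\frac k\pi\big(1+O(1/k)\big),\qquad W_k=O(k^3).$$

*Proof.* Take first $f=k\varphi-x\varphi'$ in (5). This polynomial has degree less than $k$, and $\int x\varphi\varphi'=-\frac12\int\varphi^2$. Hence

$$\big(k+\tfrac12\big)\int\varphi^2=k\,m\varphi(0). \tag{6}$$

In particular $m\neq0$. By (5), $\psi=\varphi/m$ satisfies (1) and has $k$th moment $-k!\,I/(km)$. If $K$ also satisfies (1), then $\int\psi'(K-\psi)'=-\int\psi''(K-\psi)=0$, since $\psi''$ has degree less than $k$. So $\int K'^2=\int\psi'^2+\int(K'-\psi')^2$, and $\psi$ is the unique minimizer $\psi_k$.

Take next $f=\varphi$. This gives $\int\varphi^2-m\varphi(0)=-I\varphi^{(k)}/k$, and with (6) and (4),

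$$m\varphi(0)=\frac{2k+1}{k}\,I\varphi^{(k)}=\frac{2^{2k+1}k!^2}{k(k+1)}.$$

Writing $\gamma_k=2^{-k}\binom k{k/2}$, so that $|\varphi(0)|=2^kk!\,\gamma_k$, we obtain

$$|m|=\frac{2^{k+1}k!}{k(k+1)\gamma_k},\qquad \psi_k(0)=\frac{k(k+1)}2\,\gamma_k^2 . \tag{7}$$

Take finally $f=\psi_k''$. This gives $W_k=-\int\psi_k\psi_k''=-\psi_k''(0)$. From (4), (6), (7) and $I=2/((2k+1)\gamma_{2k})$ we now read off

$$|B_k|=\frac{k+1}{2k+1}\,\frac{\gamma_k}{2^k\gamma_{2k}},\qquad V_k=\frac{2k}{2k+1}\,\psi_k(0),\qquad W_k=\frac{k(k+1)}3\,\psi_k(0).$$

It remains to insert Stirling's estimate $\gamma_k^2=\frac2{\pi k}(1+O(1/k))$. ∎

## 3. RATES OF CONVERGENCE OF THE MEAN SQUARE ERROR

Let $L=\max|g'|$. We assume from now on that

$$n\ge n_0:=\frac{3}{2(\min(t,1-t)-s)}.$$

Then $H$ vanishes on $J_1$ and $J_n$, the only cells whose length is not $1/n$. We begin with the bias.

**LEMMA 3.** *There is a point $\xi_{b,k}\in[t-b,t+b]$, independent of $n$, such that $Eg_n(t)-g(t)=\beta+\delta$, where*

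$$\beta:=\int\psi_k(x)g(t-bx)\,dx-g(t)=\frac{b^kB_k}{k!}\,g^{(k)}(\xi_{b,k}),\qquad |\delta|\le\frac{L\sqrt{2V_k}}n .$$

*Proof.* Apply (5) to $f(x)=g(t-bx)$ and divide by $m$ to get the formula for $\beta$. The remainder is $\delta=\sum_i\int_{J_i}H(u)(g(i/n)-g(u))\,du$. Since $|i/n-u|\le1/n$ on $J_i$, we have $|\delta|\le (L/n)\int|\psi_k|\le L\sqrt{2V_k}/n$. ∎

The variance of $g_n(t)$ equals $\sigma^2\sum a_i^2$.

**LEMMA 4.** *We have*

$$0\le\frac{V_k}{nb}-\sum_i a_i^2\le\frac{\sqrt{V_kW_k}}{n^2b^2}.$$

*Proof.* Let $1<i<n$. The function $H$ is Lipschitz continuous and takes its mean value $na_i$ somewhere in $J_i$. By the Cauchy–Schwarz inequality, $(H-na_i)^2\le n^{-1}\int_{J_i}H'^2$ on $J_i$. Therefore

$$0\le\int_{J_i}H^2-na_i^2=\int_{J_i}(H-na_i)^2\le\frac1{n^2}\int_{J_i}H'^2 .$$

Summing and dividing by $n$ shows that the difference in the lemma lies between $0$ and $W_k/(nb)^3$. It is also at most $V_k/(nb)$, hence at most the geometric mean of these two bounds. ∎

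**THEOREM.** *Let $g\in\mathscr C^\infty([0,1])$ and $0<s<\min(t,1-t)$. For all $n\ge n_0$, all even $k\ge2$ and all $0<b\le s$, the estimate (2) satisfies*

$$
E(g_n(t)-g(t))^2=g^{(k)}(\xi_{b,k})^2\frac{b^{2k}}{k!^2\,2^{2k+1}}\big(1+O(1/k)\big)+\frac{\sigma^2k}{\pi nb}\big(1+O(1/k)\big)+O\Big(\frac{k^2}{n^2b^2}\Big).
$$

*The implied constants depend only on $\sigma$ and $L$. In particular, (3) holds whenever $k(n)\to\infty$, even with its first $O$-term omitted.*

*Proof.* The MSE is $(\beta+\delta)^2+\sigma^2\sum a_i^2$. Since $2|\beta\delta|\le\beta^2/k+k\delta^2$ and $\delta^2=O(k/n^2)$,

$$(\beta+\delta)^2=\beta^2\big(1+O(1/k)\big)+O(k^2/n^2).$$

By Lemmas 2 and 4, $\sum a_i^2=V_k/(nb)+O(k^2/(nb)^2)$. Add the two contributions, insert $B_k^2$ and $V_k$ from Lemma 2, and use $b<1$. ∎

This completes the proof of Müller's theorem. We turn to its corollaries. Their converse parts need a lower bound for the variance that remains useful when $k/(nb)$ is not small. Below, $c$ and $C$ denote positive constants that may change from line to line.

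**LEMMA 5.** *We have $\sum a_i^2\ge c\min\{k/(nb),\,n^{-1/2}\}$ with an absolute constant $c$.*

*Proof.* By Lemmas 2 and 4, there is an absolute $r_0>0$ such that $\sum a_i^2\ge ck/(nb)$ whenever $k/(nb)\le r_0$. Suppose that $k/(nb)>r_0$.

We use the circle from Laplace's integral for Legendre polynomials. For $|x|<1$, $\rho=\sqrt{1-x^2}$ and $z=x+\rho e^{i\theta}$,

$$|1-z^2|=2\rho\,|x+i\rho\sin\theta|\le2\rho.$$

Cauchy's estimate then gives $|w^{(k-2)}(x)|\le2^k(k-2)!$. By the second mean value theorem, applied to the decreasing factor $1/x$, and by (7),

$$\Big|\int_y^1\psi_k\Big|\le\frac{2^{k+1}(k-2)!}{|m|\,y}=\frac{(k+1)\gamma_k}{(k-1)\,y}\le\frac{C}{y\sqrt k},\qquad 0<y\le1.$$

As $\psi_k$ is even with integral $1$, the weights $a_i$ of the cells meeting $\{u:|u-t|\le4Cb/\sqrt k\}$ add up to at least $1/2$. The number $N$ of these cells is $O(1+nb/\sqrt k)=O(\sqrt n)$, because $k>r_0nb$. The Cauchy–Schwarz inequality gives $\sum a_i^2\ge1/(4N)$. ∎

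Since $B_k\ne0$, the number $g^{(k)}(\xi_{b,k})$ is determined by $\beta$, even if the point $\xi_{b,k}$ is not unique.

**COROLLARY 1.** *Let $\sigma>0$. There are sequences of even orders $k(n)$ and bandwidths $b(n)\in(0,s]$ with $\mathrm{MSE}=O(1/n)$ if and only if $g^{(k_0)}(\xi_{b_0,k_0})=0$ for some even $k_0\ge2$ and some $b_0\in(0,s]$.*

*Proof.* If the condition holds, the choice $k=k_0$, $b=b_0$ gives $\mathrm{MSE}=O(1/n)$ by the Theorem.

Conversely, if $\mathrm{MSE}=O(1/n)$, then $k/b$ is bounded by Lemma 5. Along a subsequence, $k=k_0$ is constant and $b\to b_0>0$. There $\delta\to0$ and $\beta+\delta\to0$, so $\beta\to0$. The integral defining $\beta$ is continuous in $b$. Hence $\beta=0$ at $(b_0,k_0)$. ∎

Let $\kappa_n$ be the least even $\kappa\ge2$ with $(2\kappa/e)^{2\kappa}\ge n$. Taking logarithms shows that $\kappa_n\sim\log n/(2\log\log n)$.

**COROLLARY 2.** *Let $\sigma>0$, and consider sequences of even orders $k(n)$ and bandwidths $b(n)\in(0,s]$.*

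(i) *If $k=\kappa_n$, $\inf_nb>0$ and $\sup_n|g^{(k)}(\xi_{b,k})|<\infty$, then $\mathrm{MSE}\sim\sigma^2\kappa_n/(\pi nb)$.*

(ii) *If $\inf_n|g^{(k)}(\xi_{b,k})|>0$, then $\liminf_n\,(n/\kappa_n)\,\mathrm{MSE}>0$.*

*Proof.* (i) Since $k!\ge(k/e)^k$, the first term in the Theorem is $O((e/(2k))^{2k})=O(1/n)$. The last is $O(\kappa_n^2/n^2)$. Both are negligible against the second.

(ii) Suppose that $\mathrm{MSE}=o(\kappa_n/n)$ along a subsequence. Lemma 5 gives $k\le k/b=o(\kappa_n)$ there. By Lemmas 2 and 3 and $k!\le k^k$,

$$|\beta|\ge c\,(2k/b)^{-k}\ge c\,(2\kappa_n)^{-o(\kappa_n)}=n^{-o(1)},$$

whereas $\delta=O(\sqrt{\kappa_n}/n)$. The squared bias is then at least $n^{-o(1)}$, a contradiction. ∎

Both conditions on $g^{(k)}$ hold for every choice of $k$ and $b$ if, for example, $g(x)=e^x$. For such functions the best rate of the estimates (2) is exactly $\kappa_n/n$. This is the rate in Corollary 2 of [8]. The abstract of [8] prints a rate of order $\kappa_n^{1/2}/n$, which part (ii) excludes for these functions.
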